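# The Size and the Welfare Cost of the Paradox of Telecommuting and Staggered Work Hours

Claude

*Autonomous unpublished manuscript*

*Keywords:* bottleneck model; corridor network; telecommuting; staggered work hours; induced demand; worst-case bound

**Abstract.** In a corridor bottleneck model, Sakai, Akamatsu and Satsukawa found that adding staggered work hours (SWH) to telecommuting (TLC) may raise the total commuting cost without changing worker utility. Their theorem concerns two start times and assumes a slope condition that links the lateness penalty to the capacities. We study the same model, with identical workers and linear earliness and lateness penalties $\beta<1$ and $\gamma$, for any number $K$ of start times. Under the slope condition, SWH multiplies the total commuting cost by a factor between $1/K$ and $K$, both bounds are attained, and social surplus never falls. Without the slope condition, the factor can exceed $K$. We find its exact supremum for start times so far apart that the peaks cannot overlap. For arbitrary start times and fixed $\delta=\beta\gamma/(\beta+\gamma)$, the supremum is $2K/(2-\delta)+O(1)$. Finally, we prove a stronger paradox. Whenever $\gamma>\beta+2\sqrt\beta$, there is a corridor in which every sufficiently small stagger raises the total commuting cost, leaves worker utility unchanged, and strictly lowers social surplus.

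## 1 Introduction

### 1.1 Background and Purpose

TLC removes trips from the morning peak, and SWH spreads the remaining trips over time. The two schemes interact, because a cheaper commute draws telecommuters back to the office. Sakai, Akamatsu and Satsukawa (2024), henceforth SAS, analyzed this interaction in a corridor with tandem bottlenecks and a land market. Their main result (Theorem 4 of SAS) is a paradox: adding a second start time to TLC leaves worker utility unchanged and may raise the total commuting cost.

This result leaves three questions open. First, it gives no criterion for the increase and no bound on its size. Second, it does not exhibit a welfare loss: land rents weakly rise (Lemma 5.8 of SAS), so nobody is harmed. Third, it requires capacity to grow by a factor of more than $1+\gamma$ at every bottleneck on the way to the center. For the customary values $\beta\approx0.61$ and $\gamma\approx2.38$, based on Small (1982), capacity must more than triple at each step.

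The purpose of this study is to address these questions. We derive properties shared by all equilibria, with or without the capacity restriction, and use them to bound the paradox. We then show that the restriction matters for welfare. Without it, giving identical workers an additional, optional start time can make the city poorer.

### 1.2 Related Literature and Contributions

Kuwahara (1990) extended the model of Vickrey (1969) to two tandem bottlenecks. Akamatsu et al. (2015) formulated the general corridor in destination arrival time and studied existence and uniqueness. Fu et al. (2022) solved it under a slope condition through the queue replacement principle (QRP), merging the bottlenecks that are never priced. The closest work after SAS is Sakai et al. (2026), which treats continuously distributed preferred arrival times and optimal staggering. It also assumes a slope condition, and its number of commuters is fixed.

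Adverse effects of congestion policies are known in other settings. Arnott et al. (1993) found that expanding an upstream bottleneck can raise total cost. He et al. (2022) showed that separating school and work start times can be harmful in a Y-shaped network with two types of traveler. In Takayama (2015), staggering has a cost through production externalities. The model studied here has one type of worker and no production externality.

Our contributions are as follows.

- **Under the slope condition**, we prove the sharp range $[1/K,K]$ for the cost ratio and show that surplus cannot fall. For a small stagger in a city with a mixed zone, we give a necessary and sufficient condition for the paradox (Theorem 1). We do not need the assumptions of SAS that every bottleneck in use is priced and that arrival windows are connected.
- **Without the slope condition**, we find the exact worst-case ratio for widely spaced start times (Theorem 2). For arbitrary start times, we find it up to an additive term that depends only on $\delta$ (Theorem 3).
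- **For every $\gamma>\beta+2\sqrt\beta$**, we construct a corridor in which adding SWH to TLC strictly lowers social surplus (Theorem 4).

Section 2 states the model. Sections 3 and 4 treat the short-term and long-term equilibria. Section 5 contains the main theorems, and Section 6 concludes. Proofs and examples are in the appendices.

## 2 Model

We use the model of SAS with the piecewise linear schedule delay cost of their welfare analysis. Flows are aggregated over start times and office work ratios, and the time axis is $\mathbb R$. Appendix A lists the notation.

### 2.1 Network and Workers

Locations $i=1,\dots,I$ are numbered outward from the central business district (CBD). Location $i$ has $A_i>0$ unit lots. We write $S_i=A_1+\dots+A_i$ and $S_0=0$. The population is $Q=S_I$.

The link leaving location $i$ has free-flow time $f_i>0$ and a point-queue bottleneck of capacity $\mu_i$, where
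$$\mu_1>\dots>\mu_I>\mu_{I+1}=0,\qquad \bar\mu_i=\mu_i-\mu_{i+1}.$$
Office work pays $\theta^O$ and remote work pays $\theta^R$. The net office premium $b_i=\theta^O-\theta^R-\sum_{j\le i}f_j$ is strictly decreasing in $i$. We assume $b_1>0$, since otherwise nobody commutes.

Workers choose freely among start times $t_1<\dots<t_K$. Put $d_k=t_{k+1}-t_k$ and $d=t_K-t_1$. The value of time is one, and arrival at time $t$ has schedule delay cost
$$\hat c(t)=\min_k\max\{\beta(t_k-t),\ \gamma(t-t_k)\},\qquad 0<\beta<1,\quad\gamma>0.$$
Let $\delta=\beta\gamma/(\beta+\gamma)\in(0,1)$, $a=1+\gamma$, and $\phi(t)=1+\dot{\hat c}(t)\in\{1-\beta,a\}$. The set $\{\hat c<x\}$ has length
$$L(x)=\frac x\delta+\sum_{k<K}\min\Big\{d_k,\frac x\delta\Big\}.\tag{1}$$
The function $L$ is concave, and $x/\delta\le L(x)\le Kx/\delta$. A share $\delta/\beta$ of the set $\{\hat c<x\}$ has $\phi=1-\beta$.

The *slope condition* is
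$$(1+\gamma)\mu_{i+1}\le\mu_i\qquad\text{for all }i<I.\tag{S}$$
SAS assume its strict form. We impose it only where we say so.

### 2.2 Short-term Model

Let $q_i(t)\ge0$ be the rate at which commuters from location $i$ reach the CBD. Let $w_i(t)\ge0$ be the delay at bottleneck $i$ of a commuter who reaches the CBD at time $t$. The $q_i$ are integrable, and the $w_i$ are Lipschitz with compact support. Define
$$y_i=\sum_{j\ge i}q_j,\qquad u_i=\hat c+\sum_{j\le i}w_j,\qquad v_i=1-\sum_{j\le i}\dot w_j=\phi-\dot u_i,\qquad\lambda_i=\min_tu_i(t).$$
Thus $u_0=\hat c$, $v_0=1$, $y_{I+1}=0$, and $0=\lambda_0\le\lambda_1\le\dots\le\lambda_I=:\Lambda$. The number $\lambda_i$ is the commuting cost from $i$, net of free-flow time.

**Definition 2.1.** A pair $(q,w)$ is a *short-term equilibrium* with demands $X_i=\int q_i$ if, for all $i$ and almost all $t$:

- (E1) $v_i>0$ (consistency);
- (E2) $y_i\le\mu_iv_{i-1}$, with equality if $w_i>0$ (queueing);
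- (E3) $q_i=0$ if $u_i>\lambda_i$ (arrival time choice).

We write $M_i=\sum_{j\le i}X_j$, $N_i=\sum_{j\ge i}X_j$, and $n=N_1$.

### 2.3 Long-term Model and Integrated Equilibrium

All lots are occupied. A resident of $i$ with office work ratio $h\in[0,1]$ obtains $\theta^R+h(b_i-\lambda_i)-r_i$, where $r_i$ is the land rent. Optimal choice of $h$ means
$$0\le X_i\le A_i,\qquad X_i=A_i\ \text{ if }\lambda_i<b_i,\qquad X_i=0\ \text{ if }\lambda_i>b_i.\tag{2}$$

**Definition 2.2.** An *integrated equilibrium* is a short-term equilibrium that satisfies (2).

Rents equalize utility across locations. With the normalization $r_I=0$ used by SAS, utility and rents are
$$\rho=\theta^R+(b_I-\lambda_I)^+,\qquad r_i=(b_i-\lambda_i)^+-(b_I-\lambda_I)^+.\tag{3}$$
The total commuting cost and the social surplus of workers and the landlord are
$$TC=\sum_i\lambda_iX_i,\qquad SS=Q\rho+\sum_iA_ir_i=Q\theta^R+\sum_iA_i(b_i-\lambda_i)^+.\tag{4}$$

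## 3 Short-term Equilibrium

### 3.1 Properties of Every Equilibrium

Call bottleneck $j$ *active* if $\lambda_j>\lambda_{j-1}$. Let $\ell(t)$ be the smallest index with $w_\ell(t)>0$. Let $\iota(t)$ be the smallest index with $\lambda_\iota>\hat c(t)$, or $I+1$ if there is none.

**Lemma 3.1.** Every short-term equilibrium has the following properties.

- (a) $u_I=\max\{\hat c,\Lambda\}$. The outermost location with positive demand has cost $\Lambda$.
- (b) Almost everywhere, $y_1=\dots=y_\iota\ge\mu_\iota$, and $y_1=\mu_\ell$ if $\hat c<\Lambda$.
- (c) $w_i\le\lambda_i-\lambda_{i-1}$. Hence only active bottlenecks have queues, and $u_i(t_k)=\lambda_i$ for all $i$ and $k$.
- (d) $u_i=\max\{\hat c,\lambda_i\}$ on $(-\infty,t_1]$. Under (S), this holds on $\mathbb R$.
- (e) If $j$ is active, then $y_j\ge\min\{y_1,\phi\mu_j\}$ almost everywhere.

**Proof.** See Appendix B.1.

Under (S), part (d) says that every equilibrium has the queueing pattern given by the QRP. Without (S), a queue can persist after the commuters of its own location have stopped joining it.

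The next lemma relates demands to costs. Put
$$U_j=\sum_{i\ge j}\bar\mu_iL(\lambda_i)=\int\mu_{\max\{j,\iota(t)\}}\,dt.$$

**Lemma 3.2.** Every short-term equilibrium has the following properties.

- (a) $N_j\le\mu_jL(\Lambda)$.
- (b) If $j$ is active, then $N_j\ge U_j-\delta\mu_jL(\lambda_{j-1})$.
- (c) Under (S), $N_j\le U_j$, with equality if $j=1$ or $j$ is active.
- (d) $\delta(X_i/\mu_i-d)\le\lambda_i\le\beta M_i/\bar\mu_i$.

**Proof.** See Appendix B.2.

### 3.2 Equilibria with One Start Time

A *single-peak equilibrium* is a short-term equilibrium with $K=1$ and $t_1=0$. For $0\le t\le\Lambda/\gamma$, define
$$g_j(t)=\lambda_{j-1}+\int_0^t\big(a-y_1(s)/\mu_j\big)^+ds.\tag{5}$$

**Lemma 3.3.** Single-peak equilibria have the following properties.

- (a) On $(0,\Lambda/\gamma)$, up to null sets, $y_1$ is a nonincreasing step function, $v_i\le a$, and $y_j=\min\{y_1,a\mu_j\}$ for active $j$. On this interval, $u_i$ is the minimum of $\Lambda$ and the functions $g_j$ with $j>i$ active.
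- (b) For $i<I$, we have $M_i\ge\int_{\{\hat c<\lambda_i\}}(y_1-\phi\mu_{i+1})^+$, with equality if $i+1$ is active.
- (c) Suppose two single-peak equilibria satisfy $\min\{\lambda_i,x\}=\min\{\tilde\lambda_i,x\}$ for all $i$, where $x\le\min\{\Lambda,\tilde\Lambda\}$. Then $y_1=\tilde y_1$ almost everywhere on $\{\hat c<x\}$. In particular, equal costs imply equal queues.

**Proof.** See Appendix B.3.

**Lemma 3.4.** Any numbers $0<\lambda_1<\dots<\lambda_I$ are the costs of a single-peak equilibrium with positive demands. In this equilibrium,
$$M_i=\frac1\beta\sum_{l\le i}\bar\mu_l\lambda_l+\mu_{i+1}\lambda_i+\int_0^{\Lambda/\gamma}(y_1-a\mu_{i+1})^+dt\qquad(i<I).\tag{6}$$

**Proof.** See Appendix B.4.

## 4 Long-term Equilibrium

Call a demand vector *sorted* if $n>0$ and $M_i=\min\{S_i,n\}$ for all $i$. The commuters are then the $n$ workers who live closest to the CBD.

**Lemma 4.1.**

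- (a) In an integrated equilibrium, demand is sorted and $\Lambda\le b_1$. If $n<Q$, then $\rho=\theta^R$.
- (b) Consider two integrated equilibria of the same city, possibly with different start times. If $n'>n$, then $\Lambda'\le\Lambda$.

**Proof.** See Appendix B.5.

The next lemma is the main tool when (S) fails. It shows that a change in the number of commuters only moves a ceiling on an otherwise fixed cost profile.

**Lemma 4.2.** Suppose two single-peak equilibria have sorted demands and $\Lambda\le\tilde\Lambda$. Then $\lambda_i=\min\{\tilde\lambda_i,\Lambda\}$ for all $i$, and $y_1=\tilde y_1$ almost everywhere on $\{\hat c<\Lambda\}$.

**Proof.** See Appendix B.6.

Under (S), the integrated equilibrium is explicit. For $s\ge0$, define
$$P(s)=\min_{1\le j\le I+1}\{S_{j-1}+\mu_js\},\qquad s_i=\min\{s:\partial P(s)\le\mu_{i+1}\},$$
where $\partial$ denotes the right derivative. Taking this minimum performs the merging of bottlenecks introduced by Fu et al. (2022).

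**Proposition 4.1.** Under (S), an integrated equilibrium exists for any start times. Its costs and demands are unique, and are given by
$$n=\max_i\min\{S_i,P(L(b_i^+))\},\qquad D=\min\{s:P(s)=n\},\qquad L(\lambda_i)=\min\{s_i,D\}.$$
Moreover, $TC=\sum_i\bar\mu_i\lambda_iL(\lambda_i)$.

**Proof.** See Appendix B.7.

## 5 Welfare Comparison

We compare two scenarios in the same city. Scenario (TLC) has one start time, and the combined scheme (CS) has $K\ge2$. Telecommuting is available in both. The *paradox* is the event $TC^{\rm CS}>TC^{\rm TLC}$. By Lemma 4.1, $\rho^{\rm CS}=\rho^{\rm TLC}$ whenever both scenarios have telecommuters.

### 5.1 The Paradox under the Slope Condition

**Theorem 1.** Suppose (S) holds.

(i) We have $\lambda_i^{\rm CS}\le\lambda_i^{\rm TLC}$ for all $i$, and hence $SS^{\rm CS}\ge SS^{\rm TLC}$.

(ii) We have
$$\frac1K\le\frac{TC^{\rm CS}}{TC^{\rm TLC}}\le K,$$
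and both bounds are attained for every $\beta$, $\gamma$ and $K$.

(iii) Suppose (TLC) has a mixed zone, that is, $0<X_m^{\rm TLC}<A_m$ for some $m$. Let $j\le I$ be the largest index with $N_j^{\rm TLC}=\mu_j\Lambda^{\rm TLC}/\delta$. Then, for all sufficiently small $d$,
$$TC^{\rm CS}-TC^{\rm TLC}=\delta d\,\big(2N_j^{\rm TLC}-n^{\rm TLC}\big).$$

**Proof.** See Appendix B.8.

In part (iii), $\Lambda^{\rm TLC}/\delta$ is the length of the peak. Thus $j$ is the outermost bottleneck that carries a full peak's worth of its capacity. A small stagger produces the paradox exactly when more than half of the commuters pass through this bottleneck.

### 5.2 The Size of the Paradox without the Slope Condition

Define
$$R(K,\delta)=\frac1K+\frac{K-1}{K}\cdot\frac{K+1-\delta+\sqrt{(K+1)^2-2\delta K}}{2-\delta}.$$

**Theorem 2.** Suppose $d_k\ge b_1/\delta$ for all $k$. In any corridor, any equilibria of (TLC) and (CS) satisfy $\lambda_i^{\rm CS}\le\lambda_i^{\rm TLC}$ for all $i$, and
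$$TC^{\rm CS}\le R(K,\delta)\,TC^{\rm TLC}.$$
For every $\beta$, $\gamma$ and $K$, no smaller constant is valid for all corridors. Moreover, $R(K,\delta)>K$.

**Proof.** See Appendix B.9.

For two start times, $R(2,\delta)$ tends to $2$ as $\delta\to0$ and to $(3+\sqrt5)/2\approx2.618$ as $\delta\to1$. The bound is approached by corridors with many bottlenecks of almost equal capacity, which (S) excludes.

**Theorem 3.** For any corridor and any start times, any equilibria of (TLC) and (CS) satisfy
$$\frac{TC^{\rm CS}}{TC^{\rm TLC}}\le\frac{2}{2-\delta}\Big(K+\frac{2(1+\delta)}{1-\delta}\Big).$$
The supremum of this ratio is at least $2(K-1)/(2-\delta)$. For fixed $\beta$ and $\gamma$, it is therefore $2K/(2-\delta)+O(1)$.

**Proof.** See Appendix B.10.

### 5.3 A Paradox That Reduces Welfare

By Theorems 1 and 2, surplus can fall only if (S) fails and some start times are closer than $b_1/\delta$. In that case it can indeed fall.

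**Theorem 4.** Let $0<\beta<1$ and $\gamma>\beta+2\sqrt\beta$. There are a corridor, wages, and a number $d_0>0$ with the following property. For any $K\ge2$ start times with $t_K-t_1\le d_0$, both scenarios have equilibria, their costs and demands are unique, both have telecommuters, and
$$\text{(i) }\rho^{\rm CS}=\rho^{\rm TLC},\qquad\text{(ii) }TC^{\rm CS}>TC^{\rm TLC},\qquad\text{(iii) }\sum_iA_ir_i^{\rm CS}<\sum_iA_ir_i^{\rm TLC}.$$
In particular, $SS^{\rm CS}<SS^{\rm TLC}$.

**Proof.** See Appendix B.11. Appendix C.1 gives an example with four locations.

The loss of surplus has a different cause from induced demand. While a downstream queue persists, it discharges at a high rate, and this lets some upstream commuters depart late. SWH lowers the cost at the downstream location, so its queue ends sooner after the last start time. The upstream commuters lose part of their late departures, and their cost can rise. In our construction, this effect alternates in sign and grows from one location to the next.

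The hypothesis holds for $(\beta,\gamma)=(0.5,2)$ and $(0.61,2.38)$. For such values, however, the corridors we construct are long and have very uneven capacities and populations. The theorem shows that a loss is possible, not that it is typical.

## 6 Conclusions

Under the slope condition, the paradox of SAS can multiply the total commuting cost by at most $K$, and it never lowers surplus. Both statements fail without that condition.

Three questions remain open. First, when peaks overlap and (S) fails, we have determined the worst-case ratio only up to an additive term. We do not know whether it equals $R(K,\delta)$. Second, $\gamma>\beta+2\sqrt\beta$ is sufficient for a welfare loss in some corridor, but we do not claim that it is necessary. Third, without (S) we prove existence of equilibrium only for the instances we construct, although the upper bounds apply to every equilibrium.

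## Appendix A. List of Notation

| Symbol | Meaning |
|---|---|
| $A_i$, $S_i$ | Land at location $i$, and at locations $1,\dots,i$ |
| $b_i$ | Office premium net of free-flow time |
| $a$, $\phi$, $\delta$ | $1+\gamma$, $1+\dot{\hat c}$, $\beta\gamma/(\beta+\gamma)$ |
| $L(x)$ | Length of $\{\hat c<x\}$ |
| $y_i$, $w_i$ | Flow and delay at bottleneck $i$ |
| $u_i$, $\lambda_i$, $\Lambda$ | Trip cost from $i$, its minimum, and $\lambda_I$ |
| $X_i$, $M_i$, $N_i$, $n$ | Commuters from $i$, from $j\le i$, from $j\ge i$, and in total |
| $\ell(t)$, $\iota(t)$ | First index with a queue, and first index with $\lambda_i>\hat c(t)$ |

## Appendix B. Proofs of Theorems and Lemmas

Statements about flows and derivatives hold almost everywhere. We use two standard facts.

- (F1) Two Lipschitz functions have the same derivative almost everywhere on the set where they agree. Thus $v_i=\phi$ where $u_i=\lambda_i$, and $v_i=v_{i-1}$ where $w_i=0$.
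- (F2) If a Lipschitz function is nonpositive near $-\infty$ and has a nonpositive derivative wherever it is positive, then it stays nonpositive.

Summation by parts gives $TC=\sum_j(\lambda_j-\lambda_{j-1})N_j$. In B.8–B.10, unprimed quantities refer to (TLC), primed quantities refer to (CS), and $L$ is the function (1) of (CS).

### B.1 Proof of Lemma 3.1

(a) Clearly $u_I\ge\max\{\hat c,\Lambda\}$. Where the inequality is strict, let $j$ be the largest index with a queue. Then $u_i=u_I>\lambda_i$ for all $i\ge j$, so $y_j=0$ by (E3). This contradicts (E1) and (E2). The set of strict inequality is open and null, hence empty.

If $N_i=0$, then $y_i=0$, so $w_i\equiv0$ and $\lambda_i=\lambda_{i-1}$. This gives the second claim.

(b) For $i<\iota(t)$ we have $u_i\ge\hat c>\lambda_i$, except at finitely many times. So $q_i=0$, and $y_1=\dots=y_\iota$. If $\hat c<\Lambda$, then $u_\iota>\hat c$, so $\ell\le\iota$. Hence $y_1=y_\ell=\mu_\ell v_{\ell-1}=\mu_\ell\ge\mu_\iota$.

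(c) Let $O_i=\{u_i>\max\{u_{i-1},\lambda_i\}\}$. By (a), $O_I$ is empty. On $O_i$, conditions (E2) and (E3) give
$$\mu_iv_{i-1}=y_i=y_{i+1}\le\mu_{i+1}v_i.\tag{7}$$
Hence $\dot w_i=v_{i-1}-v_i<0$ on $O_i$. Since $\{w_i>\lambda_i-\lambda_{i-1}\}\subset O_i$, (F2) gives the bound on $w_i$. Summing this bound at $t_k$, where $\hat c=0$, gives $u_i(t_k)\le\lambda_i$.

(d) We use induction on $i$; the case $i=0$ is trivial. Given the claim for $i-1$, the nonnegative function $e=u_i-\max\{\hat c,\lambda_i\}$ is positive exactly on $O_i$. On that set, (7) gives:

- $v_i\ge v_{i-1}=\phi$ if $\hat c<\lambda_{i-1}$;
- $v_i\ge\mu_i/\mu_{i+1}\ge\phi$ if $\lambda_{i-1}<\hat c<\lambda_i$, provided $t<t_1$ or (S) holds;
- $v_i\ge v_{i-1}=1$ if $\hat c>\lambda_i$.

In each case $\dot e\le0$. By (F2), $e=0$.

(e) Suppose $y_j<y_1$, and let $m<j$ be the largest index with $q_m>0$. Then $u_m=\lambda_m<\lambda_j\le u_j$, so some index in $(m,j]$ has a queue. Let $l$ be the first. Then $y_j=y_l=\mu_lv_m=\mu_l\phi\ge\mu_j\phi$. ∎

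### B.2 Proof of Lemma 3.2

(a) All flows and queues vanish outside $\{\hat c<\Lambda\}$. Hence the integral of $v_{j-1}$ over this set is $L(\Lambda)$. Now integrate (E2).

(b) Where $\hat c>\lambda_{j-1}$, we have $j\le\iota$ and $y_j\ge\mu_\iota$. Where $\hat c<\lambda_{j-1}$, we have $y_1\ge\mu_j$, so $y_j\ge\mu_j\min\{1,\phi\}$ by Lemma 3.1(e). The total shortfall from $U_j$ is at most $\beta\mu_j\cdot(\delta/\beta)L(\lambda_{j-1})$.

(c) By Lemma 3.1(d), $\ell=\iota$ on $\{\hat c<\Lambda\}$. Thus $y_j=\mu_\iota$ where $\hat c>\lambda_{j-1}$. Where $\hat c<\lambda_{j-1}$, we have $y_j\le\mu_j\phi$, with equality if $j$ is active. Finally, $\int_{\{\hat c<x\}}\phi=L(x)$.

(d) The flow $q_i$ vanishes outside $[t_1-\lambda_i/\beta,\ t_K+\lambda_i/\gamma]$. At the left end of this interval, $w_1=\dots=w_{i-1}=0$ by Lemma 3.1(d). Integrating (E2) over it gives $X_i\le\mu_i(\lambda_i/\delta+d)$.

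On $(t_1-\lambda_i/\beta,t_1)$ we have $y_1\ge\mu_i$ and $y_{i+1}\le(1-\beta)\mu_{i+1}$. Hence $M_i=\int(y_1-y_{i+1})\ge\bar\mu_i\lambda_i/\beta$. ∎

### B.3 Proof of Lemma 3.3

(a) We work on $(0,\Lambda/\gamma)$, where $\phi=a$ and $u_I=\Lambda$. For active $j$, (E2) and Lemma 3.1(e) give
$$\dot u_{j-1}=a-v_{j-1}\le a-y_j/\mu_j\le(a-y_1/\mu_j)^+.$$
Since $u_{j-1}(0)=\lambda_{j-1}$, it follows that
$$\gamma t\le u_{j-1}(t)\le g_j(t)\qquad(j\text{ active}).\tag{8}$$

We show by induction that every $u_i$ is nondecreasing. This holds for $u_0$. Suppose it holds for $u_0,\dots,u_{i-1}$. Then $w_l$ is nonincreasing for each $l\le i$. Indeed, $\dot w_l=0$ where $w_l=0$, $\dot w_l<0$ on $O_l$, and $\dot w_l=-\dot u_{l-1}\le0$ where $u_l=\lambda_l$.

Suppose $\dot u_i(t)<0$ at a time $t$ outside the exceptional null sets. By (F1), $\hat c(t)<u_i(t)<\Lambda$. So $\ell(t)\le i$, and there is a first index $j>i$ with a queue. This index is active, and
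$$y_1(t)\ge y_j(t)=\mu_jv_i(t)>a\mu_j.$$
The queue $\ell(t)$ is also present at all earlier positive times, so $y_1>a\mu_j$ on $(0,t)$. By (8), $u_{j-1}(t)=\lambda_{j-1}$. Then $\dot u_i(t)=\dot u_{j-1}(t)=0$, a contradiction.

Thus $v_i\le a$ for all $i$, every $w_i$ is nonincreasing, and $y_1=\mu_\ell$ is a nonincreasing step function. Condition (E2) gives $y_j\le\min\{y_1,a\mu_j\}$, and Lemma 3.1(e) gives equality for active $j$.

If $w_j(t)>0$, then $w_j>0$ on $[0,t]$. On that interval $\dot u_{j-1}=a-y_j/\mu_j=\dot g_j$, so $u_{j-1}(t)=g_j(t)$. Hence $u_i(t)$ equals $g_j(t)$ for the first $j>i$ with a queue, or equals $\Lambda$ if there is none. Together with (8), this proves the formula for $u_i$.

(b) We have $y_1=y_{i+1}$ where $\hat c>\lambda_i$. Where $\hat c<\lambda_i$, part (a) and Lemma 3.1(d) give $v_i\le\phi$. There, $y_{i+1}\le\min\{y_1,\phi\mu_{i+1}\}$, with equality for active $i+1$ by Lemma 3.1(e). Integrate $y_1-y_{i+1}$.

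(c) For $t<0$ we have $y_1=\mu_\iota$, and $\iota$ is the same in both equilibria on $\{\hat c<x\}$.

Suppose the two step functions differ on $(0,x/\gamma)$. By symmetry, we may assume that they agree on $(0,\tau)$ and that $y_1>\tilde y_1=\mu_j$ on some $(\tau,t]$ with $\gamma t<x$ and $\tilde\ell(t)=j$. Then $j$ is active in the second equilibrium, and
$$\tilde\lambda_{j-1}\le\tilde g_j(t)=\tilde u_{j-1}(t)=\gamma t<x.$$
By hypothesis, $\lambda_{j-1}=\tilde\lambda_{j-1}$, and $j$ is active in the first equilibrium too. Now (5) gives $g_j(t)<\tilde g_j(t)=\gamma t$, which contradicts (8).

The last claim follows from part (a) and Lemma 3.1(a),(d). ∎

### B.4 Proof of Lemma 3.4

For $t<0$, set $u_i=\max\{\hat c,\lambda_i\}$. Set $y_j=\mu_\iota$ for $j\le\iota$ and $y_j=(1-\beta)\mu_j$ for $j>\iota$. Conditions (E1)–(E3) hold directly. Every location sends positive flow, and this period contributes the first two terms of (6).

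On $[0,\Lambda/\gamma]$ we proceed in phases, in the manner of Koch and Skutella (2011). Start with $\ell=1$, set $y_1=\mu_\ell$, and let the $g_j$ evolve by (5). Whenever some $g_j$ with $j>\ell$ meets the line $\gamma t$, replace $\ell$ by the largest such $j$. Since $\dot g_\ell=\gamma$ and $\dot g_j>\gamma$ for $j<\ell$, we have $\min_jg_j=\gamma t$ throughout. Define
$$u_i=\min\{\Lambda,g_{i+1},\dots,g_I\},\qquad y_i=\min\{y_1,a\mu_i\}.$$
Then $u_0=\hat c$, $w_i\ge0$, $q_i\ge0$ and $u_i\ge\lambda_i=u_i(0)$. All queues vanish at $\Lambda/\gamma$, and we set flows and queues to zero afterwards.

Each $v_{i-1}$ equals $a$ or $\min\{a,y_1/\mu_j\}$ for some $j\ge i$. It is therefore positive and at least $y_i/\mu_i$. Also $v_I=a$. If $w_i>0$, then $u_{i-1}=g_i$ and $v_{i-1}=y_i/\mu_i$. This proves (E1) and (E2).

If $q_i(t)>0$ with $i<I$, then $y_1>a\mu_{i+1}$ on $(0,t)$. So $g_{i+1}(t)=\lambda_i=u_i(t)$. Since $u_I=\Lambda$, (E3) holds. This period contributes the last term of (6). ∎

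### B.5 Proof of Lemma 4.1

(a) If $n=0$, there are no queues and $\lambda_1=0<b_1$, which contradicts (2). The sequence $b_i-\lambda_i$ is strictly decreasing, so (2) makes demand sorted. The outermost commuting location $m$ has $\Lambda=\lambda_m\le b_m\le b_1$. If $n<Q$, then $X_I<A_I$, so $\lambda_I\ge b_I$ and $\rho=\theta^R$.

(b) Let $m$ be the outermost location with $X'_m>0$. Then $X_m<X'_m\le A_m$. Hence $\Lambda'=\lambda'_m\le b_m\le\lambda_m\le\Lambda$. ∎

### B.6 Proof of Lemma 4.2

Suppose the vectors $\lambda$ and $\min\{\tilde\lambda,\Lambda\}$ differ, and let $i$ be the first index where they do. Label the two equilibria $\flat$ and $\sharp$ so that $x:=\lambda_i^\flat<\lambda_i^\sharp$. Then $x<\Lambda$, and the two cost vectors agree after truncation at $x$. By Lemma 3.3(c), $y_1^\flat=y_1^\sharp$ on $\{\hat c<x\}$.

Let $l\ge i$ be the last index with $\lambda_l^\flat=x$. Then $l<I$, and $l+1$ is active in $\flat$. Some location beyond $l$ commutes in $\flat$ by Lemma 3.1(a), so $M_l^\flat=S_l$. Lemma 3.3(b) gives
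$$S_l=\int_{\{\hat c<x\}}(y_1^\sharp-\phi\mu_{l+1})^+<\int_{\{\hat c<\lambda_l^\sharp\}}(y_1^\sharp-\phi\mu_{l+1})^+\le M_l^\sharp\le S_l.$$
The strict inequality holds because $y_1^\sharp\ge\mu_l>\phi\mu_{l+1}$ at negative times with $x<\hat c<\lambda_l^\sharp$. This contradiction proves the first claim. Lemma 3.3(c) gives the second. ∎

### B.7 Proof of Proposition 4.1

*Costs for a given demand.* Consider a short-term equilibrium with sorted demand of total $n$. Put $D_i=L(\lambda_i)$ and $\Pi(s)=\sum_i\bar\mu_i\min\{D_i,s\}$. For every $j\le I+1$, Lemma 3.2(c) gives
$$\Pi(s)\le n-U_j+\mu_js\le M_{j-1}+\mu_js.$$
Both inequalities are equalities if $j$ is the first index with $D_j>s$, or $j=I+1$ if there is none. Therefore
$$\Pi(s)=\min_j\{M_{j-1}+\mu_js\}=\min\{P(s),n\}.\tag{9}$$
We have $D_i>s$ if and only if $\partial\Pi(s)>\mu_{i+1}$. Hence $D_i=\min\{s_i,D\}$. Lemma 3.2(c) also gives $TC=\sum_j(\lambda_j-\lambda_{j-1})U_j=\sum_i\bar\mu_i\lambda_iD_i$.

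*Existence for a given demand.* Conversely, define $D_i=\min\{s_i,D\}$ and $\lambda_i=L^{-1}(D_i)$. Comparing right derivatives shows that (9) holds, so $U_1=n$. Index $1$ is active. Evaluating (9) at $D_j$ gives $N_j\le U_j$. If $j$ is active, then $\Pi$ has slope $\mu_j$ on $(D_{j-1},D_j)$. The $j$-th line therefore attains the minimum in (9) there, and $N_j=U_j$.

For each $j$, let $j_0\le j<j_1$ be the adjacent active indices, with $j_1=I+1$ if necessary. Put
$$\nu_j=\mu_{j_1}+(N_j-N_{j_1})/D_{j_0}.$$
Then $\nu_j$ is nonincreasing in $j$, and $\nu_j\le\mu_j$, with equality for active $j$.

Set $u_i=\max\{\hat c,\lambda_i\}$. Set $y_j=\mu_\iota$ for $j\le\iota$ and $y_j=\phi\nu_j$ for $j>\iota$. Condition (S) gives $y_\iota\ge y_{\iota+1}$, so all $q_j\ge0$. Conditions (E1)–(E3) hold directly, and $\int y_j=U_j-(\mu_j-\nu_j)D_{j-1}=N_j$.

*The number of commuters.* Let $S_{m-1}<n\le S_m$ and $\pi_i=P(L(b_i^+))$. Since $\lambda_i=\Lambda=L^{-1}(D)$ for $i\ge m$, condition (2) is equivalent to the following three requirements:

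- $n\le\pi_m$;
- $n=\pi_m$ if $n<S_m$;
- $n\ge\pi_{m+1}$ if $n=S_m<Q$.

The $\pi_i$ are nonincreasing and the $S_i$ are increasing. So these requirements hold exactly when $n=\max_i\min\{S_i,\pi_i\}$. ∎

### B.8 Proof of Theorem 1

(i) Since $L(x)\ge x/\delta$, Proposition 4.1 gives $n'\ge n$ and $D_i'\ge D_i$. If $n'=n$, then $\Lambda'=L^{-1}(D)\le\delta D=\Lambda$. If $n'>n$, then $\Lambda'\le\Lambda$ by Lemma 4.1. Hence
$$\lambda_i'=\min\{L^{-1}(s_i),\Lambda'\}\le\min\{\delta s_i,\Lambda\}=\lambda_i.$$
The claim about surplus follows from (4).

(ii) We have $D_i'\le K\lambda_i'/\delta$ and $D_i=\lambda_i/\delta$. Therefore
$$\frac{\lambda_iD_i}K\le\frac{\delta (D_i')^2}{K}\le\lambda_i'D_i'\le\frac{K(\lambda_i')^2}{\delta}\le K\lambda_iD_i.$$
Multiply by $\bar\mu_i$ and sum.

For sharpness, take $I=1$ and $d_k\ge b_1/\delta$. If $A_1>K\mu_1b_1/\delta$, then $\lambda_1'=\lambda_1$ and $n'=Kn$. If $A_1\le\mu_1b_1/\delta$, then $n'=n$ and $\lambda_1'=\lambda_1/K$.

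(iii) Here $\Lambda=b_m=\delta D$, and $j$ is the largest minimizer in the definition of $P(D)$. So $\partial P(D)=\mu_j$. For $x\ge\delta d$, we have $L(x)=x/\delta+d$. For small $d$, Proposition 4.1 therefore gives $n'=n+\mu_jd<S_m$ and $D'=D+d$.

For $i<j$ we have $s_i\le D$, so $\lambda_i'=\lambda_i-\delta d$. For $i\ge j$ we have $s_i>D+d$, so $\lambda_i'=\lambda_i=\Lambda$. Thus
$$TC'-TC=-\delta d\,(n-N_j)+\Lambda\mu_jd=\delta d\,(2N_j-n).\qquad∎$$

### B.9 Proof of Theorem 2

*Step 1: reduction to one peak.* Between $t_k$ and $t_{k+1}$, the function $\hat c$ reaches $\delta d_k\ge b_1\ge\Lambda'$, and all queues vanish at that time. By Lemma 3.1(c), the (CS) equilibrium splits into $K$ translated single-peak equilibria, each with costs $\lambda'$. By Lemma 3.3(c), they have the same queues $\bar w$.

Let $\bar q$ be the average of their flows. Set $\tilde q(t)=\bar q(t/K)$ and $\tilde w(t)=K\bar w(t/K)$. This is a single-peak equilibrium with demand $X'$, costs $\tilde\lambda=K\lambda'$, and total cost $K\,TC'$.

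If $\tilde\Lambda\le\Lambda$, Lemma 4.2 gives $\tilde\lambda\le\lambda$ and $n'\le n$. Then $\lambda'\le\lambda$ and $TC'\le TC/K$, as required.

Assume from now on that $\tilde\Lambda>\Lambda$. Lemma 4.2 gives $\lambda=\min\{\tilde\lambda,\Lambda\}$ and $n'>n$. By Lemma 4.1, $\Lambda'\le\Lambda$. Hence $\lambda_i'\le\min\{\tilde\lambda_i,\Lambda\}=\lambda_i$. Rescale time, costs and populations so that $\Lambda=1$. Then $\tilde\Lambda\le K$.

*Step 2: an upper bound on $TC'$.* Let $J$ be the largest active index in (TLC). Put
$$y^*=\lim_{t\uparrow1/\gamma}y_1(t)\ge\mu_J,\qquad\sigma=\frac{\mu_J}\beta+\frac{y^*}\gamma\ge\frac{\mu_J}\delta.$$
The function $x\mapsto\int_{\{\hat c<x\}}\tilde y_1$ has derivative $\tilde y_1(-x/\beta)/\beta+\tilde y_1(x/\gamma)/\gamma$, which is nonincreasing. By Lemma 4.2, its value at $x=1$ is $n$ and its left derivative there is $\sigma$. Hence $n'-n\le(K-1)\sigma$.

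For $i<J$, we have $\tilde\lambda_i=\lambda_i$ and $X_i'=X_i=A_i$. For $i\ge J$, we have $\lambda_i=1$ and $\tilde\lambda_i\le K$. Therefore
$$K\,TC'\le TC-N_J+K(N_J+n'-n)\le TC+(K-1)(N_J+K\sigma).\tag{10}$$

*Step 3: a lower bound on $TC$.* For $x\in(0,1)$, let $j=j(x)\le J$ be the active index with $\lambda_{j-1}\le x<\lambda_j$. Then $TC=\int_0^1N_{j(x)}\,dx$.

On $(0,1/\gamma)$, the flow $y_j=\min\{y_1,a\mu_j\}$ is nonincreasing, and it equals $y_1$ once $\gamma t>x$. So $y_j\ge y^*$ on this interval. At negative times, $y_j=y_1\ge\mu_J$ where $x<\hat c<1$, and $y_j\ge(1-\beta)\mu_J$ where $\hat c<x$. Integrating gives
$$N_{j(x)}\ge\sigma-\mu_Jx\ge\sigma(1-\delta x).$$
We also have $N_{j(x)}\ge N_J$.

Let $z\in(0,1)$ solve $z-\delta z^2/2=K(1-z)$. Use the first bound on $(0,z)$ and the second on $(z,1)$:
$$TC\ge\sigma(z-\delta z^2/2)+(1-z)N_J=(1-z)(N_J+K\sigma).\tag{11}$$
Combining (10) and (11) gives
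$$\frac{TC'}{TC}\le\frac1K\Big(1+\frac{K-1}{1-z}\Big).$$
The number $\eta=1/(1-z)$ is the positive root of $(2-\delta)\eta^2-2(K+1-\delta)\eta-\delta=0$. So the right-hand side equals $R(K,\delta)$. Since $z>K(1-z)$, we have $\eta>K+1$, and hence $R(K,\delta)>K$.

*Step 4: sharpness.* Take strictly decreasing capacities in $[1,1+\varepsilon]$, with $\varepsilon\le\gamma$. Apply Lemma 3.4 twice, with $\lambda_i=zi/(I-1)$ for $i<I$: once with $\lambda_I=1$ and once with $\lambda_I=K$. The integral in (6) vanishes, so both equilibria have the same demands at the locations $i<I$.

Take these demands as $A_1,\dots,A_{I-1}$, and take $A_I$ larger than both demands at $I$. Choose wages with $b_I=1$, and choose $d_k\ge b_1/\delta$. The first equilibrium satisfies (2) in (TLC). Contract the second by the factor $K$ and place one copy at each start time. The result satisfies (2) in (CS).

As $\varepsilon\to0$, we have $X_i\to z/(I-1)$ for $i<I$. Since $1\le y_1\le1+\varepsilon$ during the peak, $n\to1/\delta$ and $n'\to K/\delta$. Letting $I\to\infty$ afterwards gives
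$$TC\to\frac{z^2}2+\frac1\delta-z,\qquad K\,TC'\to\frac{z^2}2+K\Big(\frac K\delta-z\Big).$$
These limits give equality in (10) and (11), with $\sigma=1/\delta$ and $N_J=1/\delta-z$. Hence the ratio tends to $R(K,\delta)$. ∎

### B.10 Proof of Theorem 3

Write $\langle\lambda,\lambda'\rangle=\sum_i\bar\mu_i\lambda_i\lambda_i'$, with associated norm $\|\cdot\|$. Since $L$ is increasing, Lemma 3.2(b) gives
$$TC'=\sum_j(\lambda'_j-\lambda'_{j-1})N'_j\ge\sum_i\bar\mu_i\Big(\lambda_i'L(\lambda_i')-\delta\int_0^{\lambda_i'}L\Big)\ge(1-\delta)\sum_i\bar\mu_i\lambda_i'L(\lambda_i').\tag{12}$$
The first inequality, applied to (TLC) with $x/\delta$ in place of $L(x)$, gives
$$\delta\,TC\ge(1-\delta/2)\|\lambda\|^2.\tag{13}$$

In (TLC) we have $y_j=y_{\max\{j,\iota\}}$. Also $v_i\le1$ before the start time and $v_i\le a$ after it. Hence $N_j\le(1/\beta+a/\gamma)\sum_{i\ge j}\bar\mu_i\lambda_i$. Summation by parts gives
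$$\sum_i\lambda_i'X_i\le\frac{1+\delta}\delta\langle\lambda,\lambda'\rangle.\tag{14}$$

If $n'\le n$, put $\kappa=1$. In this case $TC'\le\sum_i\lambda_i'X_i$.

If $n'>n$, put $\kappa=\delta L(\Lambda)/\Lambda\in[1,K]$. In this case $\Lambda'\le\Lambda$. Let $m$ be the outermost commuting location in (TLC). Lemma 3.2(a) gives $n'-n\le N_m'\le\mu_mL(\Lambda)$, so
$$TC'-\sum_i\lambda_i'X_i\le\Lambda(n'-n)\le\frac{\kappa\mu_m\Lambda^2}\delta\le\frac{\kappa\|\lambda\|^2}\delta.$$

In both cases $L(\lambda_i')\ge\kappa\lambda_i'/\delta$; in the second case this uses the concavity of $L$. Put $\zeta=\|\lambda'\|/\|\lambda\|$. Then (12), (14) and the Cauchy–Schwarz inequality give
$$(1-\delta)\kappa\zeta^2\le\frac{\delta\,TC'}{\|\lambda\|^2}\le(1+\delta)\zeta+\kappa.$$
Since $\kappa\ge1$, we get $(1-\delta)\zeta^2\le(1+\delta)\zeta+1$, and so $\zeta\le2/(1-\delta)$. Substituting this into the right-hand inequality and using (13) proves the upper bound.

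For the lower bound, the square root in $R(K,\delta)$ is at least $K+1-\delta\ge K$. Hence $R(K,\delta)\ge2(K-1)/(2-\delta)$, and Theorem 2 applies. ∎

### B.11 Proof of Theorem 4

We use capacities with $\mu_{i-1}=a\mu_{i+1}$ for $2\le i\le I-1$, where $I\ge3$. In particular, $\mu_1<a\mu_2$. In this proof, $A$ and $\bar\mu$ denote the vectors of the first $I-1$ coordinates.

*Step 1: a family of single-peak equilibria.* For $x\in\mathbb R^{I-1}$, define $\lambda_i(x)$ and $T_i(x)$ for $i<I$ by
$$x_i=\bar\mu_i(\lambda_i/\beta+T_i),\qquad\mu_{i+1}\lambda_i=\bar\mu_iT_i+\bar\mu_{i-1}T_{i-1},\tag{15}$$
where the last term is absent for $i=1$. Both $\lambda_i$ and $T_i$ are linear in $x_1,\dots,x_i$, with a positive coefficient on $x_i$. Call $(x,\Lambda)$ *admissible* if
$$0<\lambda_1<\dots<\lambda_{I-1}<\Lambda,\qquad0=:T_0<T_1<\dots<T_{I-1}<T_I:=\Lambda/\gamma.$$

For an admissible pair, we claim that the construction in B.4 has $y_1=\mu_l$ on $(T_{l-1},T_l)$ for each $l$. With this $y_1$, equation (5) gives
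$$\mu_{i+1}\big(g_{i+1}(t)-\gamma t\big)=\mu_{i+1}\lambda_i-\int_0^t\big(\min\{y_1,a\mu_{i+1}\}-\mu_{i+1}\big)\,ds.$$
The integrand is positive on $(0,T_i)$, and its integral over that interval is $\bar\mu_iT_i+\bar\mu_{i-1}T_{i-1}$. By (15), $g_{i+1}$ first meets $\gamma t$ at $T_i$. This proves the claim.

The integral in (6) equals $\sum_{l\le i-2}\bar\mu_lT_l$. So (6) and (15) give $X_i=x_i$ for $i<I$. Since $g_I(t)\le\gamma\max\{t,T_{I-1}\}$, bottleneck $I$ has a queue throughout $\{\hat c<\Lambda\}$. Hence $X_I=\mu_I\Lambda/\delta$.

*Step 2: the capacities.* Let $p_i=\lambda_i(\bar\mu)$. Take $\xi=\sqrt a$ and $\mu_i=\xi^{I-i}$. Then (15) reads
$$p_1=(\xi-1)(1-p_1/\beta),\qquad p_i=(\xi-1)(1-p_i/\beta)+\xi(\xi-1)(1-p_{i-1}/\beta).$$
Therefore
$$p_1=\frac{\beta(\xi-1)}{\beta+\xi-1}<\delta,\qquad p_i-\delta=-\omega\,(p_{i-1}-\delta),\qquad\omega=\frac{\xi(\xi-1)}{\beta+\xi-1}.$$
We have $\omega>1$ if and only if $(\xi-1)^2>\beta$, which is the hypothesis $\gamma>\beta+2\sqrt\beta$. The sequence $p_i$ does not depend on $I$, and it oscillates with unbounded amplitude. Choose $I$ so that $p_{I-1}<0$.

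*Step 3: land and wages.* Put $B_i=\beta S_i/\bar\mu_i$ and $B_0=0$. Choose $A_1,\dots,A_{I-1}$ one after another, each so large that:

- the sequences $\lambda_i(A)$ and $T_i(A)$ are positive and strictly increasing;
- $\delta(A_i/\mu_i-2)>B_{i-1}$ for all $i<I$;
- $\sum_{i<I}A_ip_i<0$ (this is arranged by the last choice).

Choose wages so that $b_I>B_{I-1}+1$ and $(A,b_I)$ is admissible. Take $A_I>\mu_I(b_I/\delta+1)$. Finally, choose $d_0\in(0,1]$ so that $(A-d\bar\mu,b_I)$ is admissible for all $d\in[0,d_0]$. Let $E_d$ be the corresponding equilibrium from Step 1.

Lemma 3.2(d) shows that $E_d$ satisfies $\lambda_{i-1}\le B_{i-1}$ for all $i$, and $\lambda_i\ge\delta(A_i/\mu_i-1)$ for $i<I$. Hence
$$\lambda_i-\lambda_{i-1}>\delta\qquad(1\le i\le I).\tag{16}$$

*Step 4: existence.* The equilibrium $E_0$ satisfies (2), so it is an equilibrium of (TLC).

For (CS), place the part of $E_d$ with $t<0$ before $t_1$, and the part with $t>0$ after $t_K$. On each interval $[t_k,t_{k+1}]$, set $u_I=b_I$ and
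$$u_i=\lambda_i+\Big(\hat c(t)-\Big(\frac{\mu_1}{\mu_{i+1}}-1\Big)(t-t_k)\Big)^+\qquad(1\le i<I).$$
These functions equal $\lambda_i$ at both ends of the interval. Since $\hat c\le\delta d\le\delta$ there, (16) gives $w_i>0$ for all $i$. Set $y_i=\mu_iv_{i-1}$.

For $i<I$, we have $v_i=\mu_1/\mu_{i+1}$ where $u_i>\lambda_i$, and $v_i=\phi$ elsewhere. Also $v_I=\phi$. So (E1) and (E2) hold.

If $u_i>\lambda_i$, then the same is true at all smaller positive indices, so $y_i=y_{i+1}=\mu_1$. This gives (E3). If $u_i=\lambda_i$, then $y_{i+1}=\phi\mu_{i+1}\le\mu_1$. This is clear when $\phi<1$, and it follows from the formula for $u_i$ when $\phi=a$. Since $y_i\in\{\mu_1,\phi\mu_i\}$, we get $q_i\ge0$.

The queues are the same at $t_1$ and $t_K$, so $\int_{t_1}^{t_K}y_i=\mu_id$. Location $i$ therefore sends $\bar\mu_id$ commuters during this interval. We obtain
$$X_i=A_i,\quad\lambda_i=\lambda_i(A)-dp_i\quad(i<I),\qquad X_I=\mu_I(b_I/\delta+d)<A_I,\quad\lambda_I=b_I.\tag{17}$$
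These values satisfy (2).

*Step 5: uniqueness.* Consider any integrated equilibrium with $0\le d\le d_0$, where $d=0$ represents (TLC). Lemma 3.2(d) gives $\lambda_{I-1}\le B_{I-1}<b_I$, so $X_i=A_i$ for $i<I$.

If $\lambda_I>b_I$, then $X_I=0$ and $\lambda_I=\lambda_{I-1}<b_I$, a contradiction. If $\lambda_I<b_I$, then $X_I=A_I$, which contradicts Lemma 3.2(d). So $\lambda_I=b_I$, and Lemma 3.2(d) yields (16) again.

On $[t_1,t_K]$, Lemma 3.1(c) now gives $w_i\ge\lambda_i-\lambda_{i-1}-\hat c>0$. It also gives $w(t_1)=w(t_K)$. By (E2), location $i$ sends exactly $\bar\mu_id$ commuters in this interval.

Deleting the interval leaves a single-peak equilibrium with demands $A-d\bar\mu$ at the locations $i<I$ and highest cost $b_I$. Apply Lemma 4.2 with the land vector $(A-d\bar\mu,A_I)$. It shows that this equilibrium has the same costs and the same total demand as $E_d$. Thus (17) holds in every equilibrium.

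*Step 6: comparison.* By (3), (4) and (17), $\rho=\theta^R$ in both scenarios, and
$$\sum_iA_i\big(r_i^{\rm CS}-r_i^{\rm TLC}\big)=d\sum_{i<I}A_ip_i<0,\qquad TC^{\rm CS}-TC^{\rm TLC}=d\Big(\mu_Ib_I-\sum_{i<I}A_ip_i\Big)>0.\qquad∎$$

## Appendix C. Examples

### C.1 A Welfare Loss with Four Locations

Take
$$\beta=\tfrac12,\quad\gamma=5,\quad\mu=(18,12,3,2),\quad A=(48,\ 480,\ 5600,\ 62000),\quad b_4=14000.$$
These capacities are not geometric, but they satisfy $\mu_{i-1}=6\mu_{i+1}$. Equation (15) gives $p=(1/4,\ 4/7,\ -1/14)$ and $T(A)=(4,\ 16/3,\ 2776)$. The conditions of Step 3 in B.11 hold with $d_0=1$. For two start times one unit apart, the unique equilibrium values are as follows.

| Scenario | $\lambda_1$ | $\lambda_2$ | $\lambda_3$ | $\lambda_4$ | $X_4$ |
|---|---|---|---|---|---|
| (TLC) | $2$ | $24$ | $1412$ | $14000$ | $61600$ |
| (CS) | $2-\frac14$ | $24-\frac47$ | $1412+\frac1{14}$ | $14000$ | $61602$ |

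Worker utility is unchanged. Social surplus falls by $796/7$, and the total commuting cost rises by $28000+796/7$.

### C.2 The Example of SAS

Appendix C of the arXiv version of SAS uses $\mu=(70,40,10)$, $A=(750,1500,700)$, $b=(8.5,7.5,6.5)$, $\beta=0.3$, $\gamma=0.6$ and $d=20$. Condition (S) holds, and $(s_1,s_2,s_3)=(25,50,70)$. Proposition 4.1 gives the following values.

| Scenario | $\lambda$ | $X$ | $TC$ | $TC$ reported in SAS |
|---|---|---|---|---|
| (TLC) | $(5,\ 7.5,\ 7.5)$ | $(750,\ 1500,\ 0)$ | $15000$ | $12187.5$ |
| (CS) | $(2.5,\ 6,\ 6.5)$ | $(750,\ 1500,\ 525)$ | $14287.5$ | $13162.5$ |

The reported values differ for two reasons. In (TLC), they assign location 2 the residual capacity $\mu_2-\mu_3$, although location 3 sends no traffic. In (CS), they apply the formula for a connected arrival window to location 1, whose window has two components. After these corrections, this instance does not exhibit the paradox. The assertion of SAS that the paradox can occur remains true, by Theorem 1.
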